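\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\def\Rb{{\mathbb R}}
\def\Eb{{\mathbb E}}
\def\Pb{{\mathbb P}}
\def\Nc{{\mathcal N}}
\def\Rc{{\mathcal R}}
\def\Tc{{\mathcal T}}
\def\Bc{{\mathcal B}}
\def\Ho{\overline{\mathcal H}_0^{\,\tau}}
\def\1{{\mathbf 1}}
\def\X{{\mathbf X}}
\def\btau{{\boldsymbol\tau}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Degrees of freedom of conditional Kendall's taus\\ given overlapping conditioning events}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The equality of Kendall's taus over $m$ conditioning events can be tested by comparing a Wald statistic with a chi-squared law with $m-1$ degrees of freedom. We ask how many degrees of freedom there really are when the events overlap. Under a density assumption, we determine the kernel of the asymptotic covariance matrix. For intervals, it is the space of self-stresses of a bar-and-joint framework whose bars are the events, and every framework with distinct joints occurs. We derive the limiting law of the Wald statistic in the singular case and obtain a dichotomy for non-redundant families. If the indicators of the events are linearly independent, the chi-squared limit holds. Otherwise the asymptotic level can be arbitrarily close to one, even when the covariates are independent of the variables of interest. Finally, we show that a batched statistic has the chi-squared limit in both cases, locally uniformly. It keeps the local power of the Wald test at regular laws. Near singular laws, it detects some differences between Kendall's taus of order almost $1/n$.
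\end{abstract}

\noindent{\bf MSC 2020:} Primary: 62G10, 62H20; Secondary: 62G20, 52C25.

\section{Introduction}

When a sample is divided according to the values of some covariates, one often wants to know whether the dependence between the other variables is the same in every part. Tests based on conditional copulas were given in \cite{DF17}. Derumigny, Fermanian and Min \cite{DFM} proposed a simpler procedure that compares conditional Kendall's taus. Unlike in the classical $m$-sample problem, their conditioning events are allowed to intersect. This paper studies what such intersections do.

\medskip

Consider $n$ i.i.d.\ copies of a vector $\X=(\X_I,\X_J)$ with law $P$. We write $Y:=\X_I$ for the conditioned variables and $Z:=\X_J$ for the covariates. Unless stated otherwise, $Y=(X_1,X_2)$ is bivariate. Let $A_1,\dots,A_m$, $m\ge2$, be Borel sets with $p_k:=\Pb(Z\in A_k)>0$, and let $\tau_k$ be Kendall's tau of $Y$ given $Z\in A_k$. The null hypothesis is
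$$\Ho:\ \tau_1=\dots=\tau_m .$$
Let $\hat\tau_k$ be the usual Kendall's tau of the $N_k$ observations with $Z\in A_k$ (zero if $N_k\le1$). By \cite[Proposition 3]{DFM}, $\sqrt n(\hat\btau-\btau)$ is asymptotically Gaussian, with some covariance matrix $\Delta$. With a plug-in estimator $\hat\Delta$ and the contrast matrix $T=[\1_{m-1}:-I_{m-1}]$, the Wald statistic is
$$\Tc_n:=n\,\hat\btau'T'(T\hat\Delta T')^{-1}T\hat\btau .$$
Corollary 4 of \cite{DFM} states that its null limit is $\chi^2_{m-1}$. The argument takes the invertibility of $T\Delta T'$ for granted.

\medskip

Overlapping events arise as soon as one compares a node of a decision tree with its children, tries several thresholds for one covariate, or groups the data according to two covariates in turn. Suppose that $A_3$ is the disjoint union of $A_1$ and $A_2$. The mean on $A_3$ is an average of the means on $A_1$ and $A_2$, so it adds no restriction. Kendall's tau on $A_3$ also involves the pairs with one observation in each part \cite{DF20,ZDT}, and $\tau_1=\tau_2$ does not imply $\tau_1=\tau_3$. The third event therefore adds a restriction. Does it add a degree of freedom? More generally, what is the rank of $\Delta$?

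\medskip

In this example, the third event adds a degree of freedom exactly when the laws of $Y$ on $A_1$ and $A_2$ differ. In general, under $\Ho$ and a density assumption, the rank of $\Delta$ is the dimension of the span of the product measures
$$\mathrm{Law}(Y\mid Z\in A_k)\otimes\mathrm{Law}(Z\mid Z\in A_k),\qquad k=1,\dots,m.$$
For intervals, this is the rank of a rigidity matrix. The rank is smallest when $Y$ and $Z$ are independent, and the consequences for the test can then be severe. The simulations and applications of \cite{DFM} use partitions, for which this loss of rank does not occur.

\medskip

Wald tests with a singular covariance matrix go back at least to Andrews \cite{Andrews}. Drton and Xiao \cite{DX} and Dufour, Renault and Zinde-Walsh \cite{DRZ} studied known polynomial restrictions on a finite-dimensional parameter. They showed that singular points give limits which are rational functions of a Gaussian vector, and \cite{DRZ} shows that the statistic may diverge. We use their device of rescaling the singular directions. Here the parameter is a whole distribution, the singular points have to be found first, and the limit involves quadratic forms of infinite rank. Rigidity matrices have appeared in matrix completion \cite{SC} and in Gaussian graphical models \cite{GS}, but to our knowledge not in the theory of rank statistics. The idea of restoring a Gaussian limit by discarding pairs of observations is borrowed from block kernel tests \cite{ZGB} and from the work of Sturma, Drton and Leung \cite{SDL} on irregular models.

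\medskip

Section~\ref{sec:two} gives the kernel of $\Delta$ and its geometric description. Section~\ref{sec:high} treats more than two conditioned variables. The law and the level of the Wald test are studied in Section~\ref{sec:wald}, and the batched test in Section~\ref{sec:batch}. Appendix~\ref{app:proofs} contains the proofs, apart from two constructions given in Appendix~\ref{app:ex}.

\section{Degrees of freedom in dimension two}\label{sec:two}

We call \emph{cells} the atoms of the algebra generated by $A_1,\dots,A_m$ that have positive probability and lie in $\bigcup_kA_k$. Our main assumption is the following.
\begin{itemize}
\item[(D)] There is a Borel set $\Omega$ such that, for every cell $C$, the law of $Y$ given $Z\in C$ has a Lebesgue density which is positive on $\Omega$ and zero outside.
\end{itemize}
No smoothness is required, and the covariates may be discrete.

Let $Q_k$ and $R_k$ be the laws of $Y$ and $Z$ given $Z\in A_k$. Put $s(y,y'):=\sgn(y_1-y_1')\sgn(y_2-y_2')$ and, for a finite signed measure $\nu$, $S\nu(y):=\int s(y,y')\,\nu(dy')$. Thus $\tau_k=\int SQ_k\,dQ_k$. For $x=(y,z)$, set
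$$a_k(z):=\1\{z\in A_k\}/p_k,\qquad \phi_k(y):=SQ_k(y)-\tau_k,\qquad \psi_k(x):=2a_k(z)\phi_k(y).$$
The matrix of \cite{DFM} can be written as
$$\Delta=\big[\Eb\,\psi_k(\X)\psi_l(\X)\big]_{1\le k,l\le m};$$
this also follows from Lemma~\ref{lem:exp} below. The estimators $\hat\psi_k$ and $\hat\Delta$ are obtained by replacing $P$ with the empirical law $\Pb_n$ in these formulas. For $c\in\Rb^m$, we write $\psi_c:=\sum_kc_k\psi_k$. Finally, define
$$\Nc:=\Big\{c\in\Rb^m:\ \sum_{k=1}^mc_k\,Q_k\otimes R_k=0\Big\},\qquad \kappa:=\dim\Nc .$$
Taking total masses shows that every $c\in\Nc$ is a contrast, that is, $\sum_kc_k=0$.

\begin{thm}\label{thm:rank}
Under (D), $\ker\Delta=\{c\in\Nc:\sum_kc_k\tau_ka_k(Z)=0\text{ a.s.}\}$. If moreover $\Ho$ holds, then $\ker\Delta=\Nc$, and $T\Delta T'$ has rank $m-1-\kappa$.
\end{thm}

Thus $\kappa$ is the number of lost degrees of freedom. It is often easy to compute. Linear relations between indicators are always understood almost surely.

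\begin{cor}\label{cor:tree}
\begin{enumerate}[(i)]
\item We have $\kappa\le m-\dim\mathrm{span}\{\1_{A_1},\dots,\1_{A_m}\}$, with equality if $Y$ and $Z$ are independent.
\item If the events are all the nodes of a binary tree of partitions, $\kappa$ is the number of splits whose two children carry the same conditional law of $Y$.
\end{enumerate}
\end{cor}

Now let $Z$ be real. Take $-\infty\le t_0<\dots<t_q\le\infty$ with $\Pb(t_{i-1}<Z\le t_i)>0$ for all $i$, and suppose that the events are distinct intervals $(t_i,t_j]$. Let $G$ be the graph on $\{0,\dots,q\}$ with one edge $ij$ for each event $(t_i,t_j]$. Place the vertex $i$ at the point
$$v_i:=\Pb(Y\in\cdot\,,\ Z\le t_i)$$
of the vector space of signed measures. This is a \emph{framework} with joints $v_i$ and one bar per event. The affine span of the joints has some dimension $r\le q$, which is also the dimension of the linear span of the laws of $Y$ given the intervals $(t_{i-1},t_i]$. A \emph{self-stress} is a family of weights $\omega_{ij}=\omega_{ji}$ on the bars such that
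$$\sum_{j:\ ij\in G}\omega_{ij}(v_j-v_i)=0\qquad\text{at every joint } i.$$
The self-stresses form the left kernel of the rigidity matrix of the framework \cite{GSS}.

\begin{thm}\label{thm:rigid}
For $A_k=(t_i,t_j]$, put $\omega_{ij}:=c_k/p_k^2$. Then $c\in\Nc$ if and only if $\omega$ is a self-stress. Hence, under (D) and $\Ho$, the matrix $\Delta$ has the same rank as the rigidity matrix of the framework.
\end{thm}

\begin{rem}
To see why bars appear, note that $p_k^2\tau_k=\iint s\,d(v_j-v_i)\,d(v_j-v_i)$. This is the squared length of the bar $ij$ for an indefinite quadratic form, and a self-stress is a combination of squared lengths that is stationary when the joints move. Theorem~\ref{thm:rank} says that there is no other source of degeneracy.
\end{rem}

\begin{cor}\label{cor:laman}
Assume (D) and $\Ho$.
\begin{enumerate}[(i)]
\item If $G$ is a forest, $\Delta$ is invertible. If $r=1$, then $\kappa$ is the number of independent cycles of $G$.
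\item If $r=2$ and $\Delta$ is invertible, then every nonempty subfamily of intervals with $h$ endpoints in total has at most $2h-3$ members. If the joints are generic in their plane, this condition is also sufficient.
\item For the family of all $q(q+1)/2$ intervals, $\Delta$ has rank $rq-r(r-1)/2$.
\end{enumerate}
\end{cor}

For instance, nested tail events $\{Z>t\}$ form a star, so they lose nothing. If both $\{Z\le t\}$ and $\{Z>t\}$ are used for $h$ thresholds, independence of $Y$ and $Z$ costs $h-1$ degrees of freedom. One might hope that the null hypothesis leaves only a simple class of frameworks. This is not so.

\begin{prop}\label{prop:univ}
Every finite framework with distinct joints in a Euclidean space is affinely equivalent to the framework of some family of intervals and some law satisfying (D), for which all conditional copulas are the independence copula.
\end{prop}

Self-stresses are affine invariants. Counting the degrees of freedom for $r=3$ therefore contains the problem of rigidity in space, where the analogue of the count in (ii) is known to be insufficient \cite{GSS}.

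\section{Degrees of freedom for higher dimensions}\label{sec:high}

In this section $Y\in\Rb^p$. We stack the conditional Kendall's taus of all pairs $(X_i,X_j)$, $i<j$, and denote their asymptotic covariance matrix by $\Delta_e$, as in \cite{DFM}. Assumption (D) now refers to densities on $\Rb^p$. Let $\Nc^{ij}$ be the space $\Nc$ of the pair $(X_i,X_j)$. The next result shows that no new degeneracy comes from combining different pairs.

\begin{thm}\label{thm:high}
Assume (D), and that $\Ho$ holds for every pair. Then $\ker\Delta_e=\bigoplus_{i<j}\Nc^{ij}$.
\end{thm}

In particular, $\Delta_e$ is invertible when the indicators of the events are linearly independent. The Wald statistic of \cite[Corollary 7]{DFM} then has its announced chi-squared limit, with $(m-1)p(p-1)/2$ degrees of freedom.

\section{Asymptotic law of the Wald statistic}\label{sec:wald}

We return to $p=2$ and exclude redundant events by the following assumption.
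\begin{itemize}
\item[(I)] The indicators of the sets $A_k\times A_k$ are linearly independent, under the law of two independent copies of $Z$.
\end{itemize}
If (I) fails, then $\sum_kc_k\,a_k\otimes a_k=0$ for some $c\neq0$. Integration gives $\sum_kc_k=\sum_kc_k\tau_k=0$, so one event can be deleted without changing $\Ho$. Assumption (I) holds for boxes with distinct interiors when $Z$ has an everywhere positive density. Indeed, among the boxes with a nonzero coefficient, a maximal one is the only one to contain two points close to its opposite corners. Similarly, (I) holds for the nodes of a binary tree.

When $\kappa>0$, second-order terms matter. They are described by the symmetric kernels
\begin{align*}
g_k(x,x')&:=a_k(z)a_k(z')\{s(y,y')-\phi_k(y)-\phi_k(y')-\tau_k\},\\
H_k(x,x')&:=g_k(x,x')-\tfrac12\psi_k(x)\{a_k(z')-1\}-\tfrac12\{a_k(z)-1\}\psi_k(x').
\end{align*}
Both integrate to zero in each variable. We write $H_\gamma:=\sum_k\gamma_kH_k$, and also view kernels as operators on $L^2(P)$. Given an orthonormal basis $(e_i)$ of $L^2(P)$ and independent standard Gaussian variables $\xi=(\xi_i)$, set
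$$I_1(f):=\sum_i\langle f,e_i\rangle\xi_i,\qquad I_2(H):=\sum_{i,j}\langle e_i,He_j\rangle(\xi_i\xi_j-\1\{i=j\}),\qquad H\xi:=\sum_i\xi_i\,He_i .$$
These series converge in quadratic mean, the last one with values in $L^2(P)$.

\begin{thm}\label{thm:limit}
Assume (D), (I) and $\Ho$. Then $T\hat\Delta T'$ is invertible with probability tending to one, and $\Tc_n$ converges in law to the almost surely finite variable
\begin{equation}\label{eq:limit}
\Tc_\infty:=\sup_{c,\gamma}\ \frac{\big\{\sum_kc_kI_1(\psi_k)+\sum_k\gamma_kI_2(H_k)\big\}^2}{\|\psi_c+2H_\gamma\xi\|^2_{L^2(P)}},
\end{equation}
where $c$ runs over the contrasts, $\gamma$ runs over $\Nc$, and $0/0:=0$. If $\kappa=0$, then $\Tc_\infty\sim\chi^2_{m-1}$.
\end{thm}

The singularity of $T\Delta T'$ thus does not prevent the statistic from being computed. Its effect on the level is as follows.

\begin{thm}\label{thm:dicho}
Fix the law of $Z$ and a family of events satisfying (I).
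\begin{enumerate}[(i)]
\item If $\1_{A_1},\dots,\1_{A_m}$ are linearly independent, then $\Tc_n$ converges in law to $\chi^2_{m-1}$ whenever (D) and $\Ho$ hold.
\item Otherwise, for every $t>0$ and $\eps>0$, there is a mixture $Q$ of two non-degenerate Gaussian laws such that
$$\liminf_{n\to\infty}\Pb(\Tc_n>t)\ge1-\eps$$
when $Y$ has law $Q$ and is independent of $Z$.
\end{enumerate}
\end{thm}

In case (ii), no fixed critical value controls the level. The error can also go in the other direction, for example when $X_1$, $X_2$ and $Z$ are independent standard Gaussian variables.

\begin{prop}\label{prop:cons}
Assume (D), (I), $\kappa\ge1$, and that $(-X_1,X_2,Z)$ has the same law as $(X_1,X_2,Z)$. Then $\Ho$ holds, and $\Tc_\infty<W$ almost surely for some $W\sim\chi^2_{m-1}$.
\end{prop}

\section{Batching and another test statistic}\label{sec:batch}

Divide the sample into $K=K_n$ batches of size $\ell=\lfloor n/K\rfloor$, where
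$$K_n\to\infty\qquad\text{and}\qquad K_n=o(n/\log n).$$
Compute $\hat\btau$ on each batch. Let $\bar\btau$ and $V$ be the empirical mean and covariance matrix of these $K$ vectors, and consider Hotelling's statistic
$$\Bc_n:=K\,\bar\btau'T'(TVT')^{-1}T\bar\btau .$$
It requires neither $\hat\Delta$ nor any knowledge of $\kappa$. Since $\kappa$ is a discontinuous function of the law, we let the law depend on $n$.

\begin{thm}\label{thm:batch}
Let the $n$-sample be drawn from $P^{(n)}$, where $P^{(n)}$ converges in total variation, at any rate, to a law $P$ satisfying (D) and (I).
\begin{enumerate}[(i)]
\item If every $P^{(n)}$ satisfies $\Ho$, then $\Bc_n$ converges in law to $\chi^2_{m-1}$.
\item If $T\Delta T'$ is invertible at $P$ and $\sqrt n\,T\btau(P^{(n)})\to\mu$, then $\Bc_n$ and $\Tc_n$ both converge in law to the noncentral $\chi^2_{m-1}$ law with parameter $\mu'(T\Delta T')^{-1}\mu$.
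\end{enumerate}
The same holds for $p>2$, with the stacked contrasts and $(m-1)p(p-1)/2$ degrees of freedom.
\end{thm}

One could also avoid the singular directions, as do the bootstrapped statistics of \cite[Section 4]{DFM}, which are based on fixed norms of $\sqrt n\,T\hat\btau$. But in these directions Kendall's taus are estimated at the rate $1/n$, and this precision yields power.

\begin{prop}\label{prop:power}
Let $P$ satisfy (D), (I) and $\Ho$, with $\kappa\ge1$. There is a bounded centered function $\eta$ with the following properties. Under $P^{(n)}=(1+\eps_n\eta)P$, with $\eps_n\to0$, the norm of $T\btau(P^{(n)})$ is of exact order $\eps_n^2$, and:
\begin{enumerate}[(i)]
\item if $n\eps_n^2/\sqrt{K_n}\to\infty$, then $\Bc_n\to\infty$ in probability;
\item if $\eps_n^2=o(n^{-1/2})$, then $\sqrt n\,T\hat\btau$ has the same limiting law as under $P$;
\item if $\eps_n^2=O(1/n)$, no test whose asymptotic level at $P$ is less than one has a power tending to one.
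\end{enumerate}
\end{prop}

Since $K_n$ may grow arbitrarily slowly, the batched test is rate-optimal against these alternatives up to an arbitrarily slow factor.

\section{Conclusion}

For overlapping events, the number of degrees of freedom of conditional Kendall's taus depends on the linear relations between the conditional laws, as well as on the events. For intervals it is given by rigidity theory. Among non-redundant families, the Wald test has its nominal asymptotic level at all null laws satisfying (D) exactly when the indicators of the events are linearly independent. This can be checked from the covariates alone. For the other families, the batched test can be used.

All these results are asymptotic, with a fixed family of events. We have not studied the finite-sample choice of $K$, nor conditional laws with different supports.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:rank} and Corollary~\ref{cor:tree}}

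\begin{lem}\label{lem:level}
Let $f\in L^1(\Rb^2)$, let $u_1,u_2$ be locally absolutely continuous, and set
$$F(y):=\int_{-\infty}^{y_1}\int_{-\infty}^{y_2}f(w_1,w_2)\,dw_2\,dw_1+u_1(y_1)+u_2(y_2).$$
Then $f=0$ almost everywhere on $\{F=0\}$. In particular, if $\nu$ has a density vanishing outside $\Omega$ and $S\nu$ is almost everywhere constant on $\Omega$, then $\nu=0$.
\end{lem}

\begin{proof}
The derivative of a locally absolutely continuous function of one variable vanishes almost everywhere on its zero set. Put $F_1(y):=\int_{-\infty}^{y_2}f(y_1,w)\,dw+u_1'(y_1)$. For every $y_2$, the function $F(\cdot,y_2)$ is locally absolutely continuous with derivative $F_1(\cdot,y_2)$. By Fubini's theorem, $F_1=0$ almost everywhere on $\{F=0\}$. For almost every $y_1$, the function $F_1(y_1,\cdot)$ is absolutely continuous with derivative $f(y_1,\cdot)$. Hence $f=0$ almost everywhere on $\{F_1=0\}$. The last assertion follows from
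$$S\nu(y)=4\nu\{y_1'\le y_1,\,y_2'\le y_2\}-2\nu\{y_1'\le y_1\}-2\nu\{y_2'\le y_2\}+\nu(\Rb^2).$$
\end{proof}

Write $a_k(C)$ for the value of $a_k$ on a cell $C$, and put $\nu_C:=\sum_kc_ka_k(C)Q_k$. Since $a_k$ is the density of $R_k$ with respect to the law of $Z$,
\begin{equation}\label{eq:cell}
c\in\Nc\iff\nu_C=0\ \text{ for every cell }C.
\end{equation}
Now $c\in\ker\Delta$ if and only if $\psi_c=0$ almost surely. For $z\in C$,
$$\tfrac12\psi_c(y,z)=S\nu_C(y)-\sum_kc_k\tau_ka_k(C).$$
By (D) and Lemma~\ref{lem:level}, this vanishes almost surely if and only if $\nu_C=0$ and the last sum is zero. This is the first claim. Under $\Ho$, the last sum equals $\tau_1\nu_C(\Rb^2)$, so $\ker\Delta=\Nc$. The rows of $T$ form a basis of the contrasts, and $\Nc$ consists of contrasts. This gives the rank of $T\Delta T'$.

\medskip

Every $c\in\Nc$ satisfies $\sum_kc_ka_k=0$, and the converse holds when all the $Q_k$ coincide. This proves Corollary~\ref{cor:tree}(i).

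For (ii), we use induction on the number of splits, the case of no split being trivial. Take two sibling leaves $A_i$ and $A_j$. Subtracting their equations in \eqref{eq:cell} gives $c_iQ_i/p_i=c_jQ_j/p_j$. Hence $\{c\in\Nc:c_i=0\}$ is the space $\Nc$ of the tree without these two leaves. If $Q_i\neq Q_j$, every $c\in\Nc$ has $c_i=0$. If $Q_i=Q_j$, the coefficients $p_i$, $p_j$ and $-(p_i+p_j)$ on the two leaves and their parent define an element of $\Nc$ with $c_i\neq0$. The split therefore adds one to $\kappa$ in the second case, and nothing in the first. \qed

\subsection{Proof of Theorem~\ref{thm:rigid} and Corollary~\ref{cor:laman}}

If $A_k=(t_i,t_j]$, then $p_kQ_k=v_j-v_i$. By \eqref{eq:cell}, $c\in\Nc$ if and only if the measures
$$\nu_h:=\sum_{ij\in G:\ i<h\le j}\omega_{ij}(v_j-v_i),\qquad h=1,\dots,q,$$
all vanish. With $\nu_0=\nu_{q+1}=0$, we have
$$\nu_{h+1}-\nu_h=\sum_{j:\ hj\in G}\omega_{hj}(v_j-v_h),\qquad h=0,\dots,q.$$
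This proves the theorem.

\medskip

Since $\1_{(t_i,t_j]}=\1\{\cdot\le t_j\}-\1\{\cdot\le t_i\}$, the linear relations between the indicators form the cycle space of $G$. So (i) follows from the proof of Corollary~\ref{cor:tree}(i).

For (ii), we use the theorem of Pollaczek-Geiringer and Laman \cite{PG,Laman}: a simple graph placed generically in the plane has no nonzero self-stress if and only if every nonempty set of edges spanning $h$ vertices has at most $2h-3$ elements. The rank of the rigidity matrix at any other position is at most the generic rank, so the condition is necessary at every position.

For (iii), identify an interval with its indicator vector $\1_{ij}\in\{0,1\}^q$. The matrices $\1_{ij}\1_{ij}'$ form a basis of the symmetric $q\times q$ matrices, as one sees by looking at their corner entries. Put $B:=\sum\omega_{ij}\1_{ij}\1_{ij}'$. Then $\nu_h=\sum_lB_{hl}(v_l-v_{l-1})$. Hence $c\in\Nc$ if and only if all rows of $B$ lie in the space of linear relations between the $v_l-v_{l-1}$, which has dimension $q-r$. Thus $\kappa=(q-r)(q-r+1)/2$. \qed

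\subsection{Proof of Theorem~\ref{thm:high}}\label{app:high}

We first extend Lemma~\ref{lem:level}. For $i<j$, let $\nu^{ij}$ be a finite signed measure that is absolutely continuous with respect to the $(i,j)$ margin of $Q_1$. We claim that
\begin{equation}\label{eq:sep}
\sum_{i<j}S\nu^{ij}(y_i,y_j)\ \text{ is a.e.\ constant on }\Omega\quad\Longrightarrow\quad\nu^{ij}=0\ \text{ for all } i<j.
\end{equation}
Fix a pair $(i,j)$ and freeze the other coordinates. Each of the other terms becomes an absolutely continuous function of $y_i$ alone or of $y_j$ alone, possibly constant. By Lemma~\ref{lem:level} and Fubini's theorem, the Lebesgue density of $\nu^{ij}$ vanishes at $(y_i,y_j)$ for almost every $y\in\Omega$. It thus vanishes almost surely under the $(i,j)$ margin of $Q_1$, and \eqref{eq:sep} follows.

The matrix $\Delta_e$ is the Gram matrix of the functions $\psi_k^{ij}$ attached to the pairs. If $\sum_{i<j}\psi^{ij}_{c^{ij}}=0$, apply \eqref{eq:sep} on every cell $C$ to the measures $\nu_C^{ij}$. This gives $c^{ij}\in\Nc^{ij}$ for all $i<j$. The reverse inclusion follows from Theorem~\ref{thm:rank}. \qed

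\subsection{Two lemmas on the second-order terms}

Let $U_nH:=\{n(n-1)\}^{-1}\sum_{i\neq j}H(\X_i,\X_j)$. We repeatedly use the following standard fact. If a bounded kernel of $h$ variables integrates to zero in each of them, its U- and V-statistics are $O(n^{-h/2})$ in every $L^b$, $b<\infty$. The constants depend only on $h$, $b$ and the bound on the kernel. Indeed, in the expansion of an even moment, every term in which some index occurs only once has mean zero.

\begin{lem}\label{lem:exp}
Uniformly over the laws with $\min_kp_k\ge p_0>0$,
\begin{align}
\hat\tau_k-\tau_k&=\Pb_n\psi_k+U_nH_k+O_{L^4}(n^{-3/2}),\label{eq:exp1}\\
\hat\psi_k(x)&=\psi_k(x)+2\,\Pb_nH_k(x,\cdot)-\Pb_n\psi_k+\rho_{n,k}(x),\qquad\|\rho_{n,k}\|_{L^2(\Pb_n)}=O_P(n^{-1}).\label{eq:exp2}
\end{align}
Moreover, $|\Eb\hat\tau_k-\tau_k|\le Me^{-n/M}$ for some constant $M=M(p_0)$.
\end{lem}

\begin{proof}
Drop the index $k$ and put $u:=\Pb_n(a-1)$, so that $N=np(1+u)$. The event $\{|u|>1/2\}$ has an exponentially small probability, and all terms of \eqref{eq:exp1} are bounded. Outside this event, for large $n$,
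$$\hat\tau-\tau=\frac{\Pb_n\psi}{1+u}+\frac{n(n-1)p^2}{N(N-1)}U_ng=\Pb_n\psi-u\,\Pb_n\psi+U_ng+O\big(u^2|\Pb_n\psi|+(|u|+n^{-1})|U_ng|\big).$$
The remainder is $O_{L^4}(n^{-3/2})$ by H\"older's inequality. The diagonal part of the double sum $u\,\Pb_n\psi$ is $n^{-1}(p^{-1}-1)\Pb_n\psi$, which has the same order. The off-diagonal part is $(1-n^{-1})U_n(g-H)$. This proves \eqref{eq:exp1}.

The plug-in value of $\tau$ is $\tilde\tau=(1-1/N)\hat\tau$. Substitution in the definition of $\psi$ gives
$$\hat\psi(x)=\frac{\psi(x)-2a(z)(\tilde\tau-\tau)}{1+u}+\frac{2\,\Pb_ng(x,\cdot)+a(z)\Pb_n\psi}{(1+u)^2}.$$
Here $\tilde\tau-\tau=\Pb_n\psi+O_P(n^{-1})$. The function $x\mapsto\Pb_ng(x,\cdot)$ has $L^2(\Pb_n)$-norm $O_P(n^{-1/2})$, because $\Eb\{\Pb_ng(\X_1,\cdot)\}^2=O(n^{-1})$. Hence
$$\hat\psi=\psi-u\psi-a\,\Pb_n\psi+2\,\Pb_ng(x,\cdot)+O_P(n^{-1})\qquad\text{in }L^2(\Pb_n),$$
which is \eqref{eq:exp2}.

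Finally, given the set of indices with $Z\in A$, the corresponding $Y$'s are i.i.d.\ with law $Q$. So $\hat\tau$ is conditionally unbiased when $N\ge2$, and $|\Eb\hat\tau-\tau|\le\Pb(N\le1)$.
\end{proof}

\begin{lem}\label{lem:eta}
Under (D) and (I), there is a bounded function $\eta$ of norm one in $L^2(P)$, orthogonal to $1,\psi_1,\dots,\psi_m$, with the following property. If $c,\gamma\in\Rb^m$ and $\psi_c+2H_\gamma\eta$ is almost surely constant, then $\gamma=0$.
\end{lem}

\begin{proof}
Set $\eta(y,z)=\eta_C(y)$ on each cell $C$, and $\eta=0$ outside the cells. We take $\eta_C$ bounded and orthogonal to $1,\phi_1,\dots,\phi_m$ under the law of $Y$ given $Z\in C$. By (D), the measures
$$\mu_C:=\Eb\big[\eta_C(Y)\1\{Y\in\cdot\,,\ Z\in C\}\big]$$
obtained in this way form an infinite-dimensional space for each $C$. We can therefore choose them one after the other so that they are linearly independent modulo $\mathrm{span}\{Q_1,\dots,Q_m\}$. We then normalize $\eta$.

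Put $B_\gamma:=\sum_k\gamma_k\,a_k\otimes a_k$. By the orthogonality conditions, only the term $a_k(z)a_k(z')s(y,y')$ of $H_k$ contributes to $H_k\eta$. On a cell $C$, we get
$$\psi_c+2H_\gamma\eta=2S\Big(\nu_C+\sum_{C'}B_\gamma(C,C')\,\mu_{C'}\Big)+\text{constant}.$$
If this function is constant, the measure in parentheses vanishes by Lemma~\ref{lem:level}. As $\nu_C$ lies in the span of the $Q_k$, all the $B_\gamma(C,C')$ are zero. By (I), $\gamma=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

Let $\Rc$ be a complement of $\Nc$ in the space of contrasts. Choose a basis $c^1,\dots,c^{m-1}$ of the contrasts, made of a basis of $\Rc$ and a basis of $\Nc$. Define
$$(F_{n,j},D_{n,j}):=\begin{cases}(\sqrt n\,c^{j\prime}\hat\btau,\ \hat\psi_{c^j}),& c^j\in\Rc,\\ (n\,c^{j\prime}\hat\btau,\ \sqrt n\,\hat\psi_{c^j}),& c^j\in\Nc,\end{cases}
\qquad (F_j,D_j):=\begin{cases}(I_1(\psi_{c^j}),\ \psi_{c^j}),& c^j\in\Rc,\\ (I_2(H_{c^j}),\ 2H_{c^j}\xi),& c^j\in\Nc.\end{cases}$$
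Let $\Gamma_n$ be the Gram matrix of the $D_{n,j}$ in $L^2(\Pb_n)$, and $\Gamma$ that of the $D_j$ in $L^2(P)$. The matrix $\Gamma_n$ is congruent to $T\hat\Delta T'$, and $\Tc_n=F_n'\Gamma_n^{-1}F_n$ when it is invertible. The variable \eqref{eq:limit} equals $F'\Gamma^{-1}F$ when $\Gamma$ is invertible. It is thus enough to prove that $(F_n,\Gamma_n)$ converges in law to $(F,\Gamma)$, and that $\Gamma$ is almost surely invertible.

\medskip

\emph{Convergence.} Put $L_{n,k}(x):=\sqrt n\,\Pb_nH_k(x,\cdot)$. In $\Rb^{2m}\times L^2(P)^m$, we have the convergence in law
\begin{equation}\label{eq:joint}
\big(\sqrt n\,\Pb_n\psi_k,\ nU_nH_k,\ L_{n,k}\big)_k\ \longrightarrow\ \big(I_1(\psi_k),\ I_2(H_k),\ H_k\xi\big)_k .
\end{equation}
For kernels that are finite sums of products of centered functions, this follows from the central limit theorem and the law of large numbers. The general case follows by approximation in $L^2(P\otimes P)$, as in \cite[Chapter 12]{vdV}. Indeed, for a degenerate symmetric kernel $H$, the mean squared norms of $nU_nH$, $\sqrt n\,\Pb_nH(x,\cdot)$, $I_2(H)$ and $H\xi$ are at most $4\|H\|^2$.

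For $c^j\in\Nc$, Theorem~\ref{thm:rank} gives $\psi_{c^j}=0$. By Lemma~\ref{lem:exp}, $F_{n,j}=nU_nH_{c^j}+o_P(1)$ and $D_{n,j}=2\sum_kc^j_kL_{n,k}+o_P(1)$ in $L^2(\Pb_n)$. For $c^j\in\Rc$, the same lemma gives $F_{n,j}=\sqrt n\,\Pb_n\psi_{c^j}+o_P(1)$ and $D_{n,j}=\psi_{c^j}+o_P(1)$.

It remains to replace the inner products of $L^2(\Pb_n)$ by those of $L^2(P)$. The difference $(\Pb_n-P)(L_{n,k}L_{n,l})$ is $n$ times the V-statistic with kernel
$$H_k(x_1,x_2)H_l(x_1,x_3)-\int H_k(x,x_2)H_l(x,x_3)\,P(dx).$$
This kernel is bounded and integrates to zero in each variable, so the difference is $O_P(n^{-1/2})$. In the same way, $(\Pb_n-P)(\psi_kL_{n,l})$ and $(\Pb_n-P)(\psi_k\psi_l)$ are $O_P(n^{-1/2})$. The convergence of $(F_n,\Gamma_n)$ now follows from \eqref{eq:joint}.

\medskip

\emph{Invertibility.} The law of $\Gamma$ does not depend on the basis $(e_i)$, so take for $e_1$ the function $\eta$ of Lemma~\ref{lem:eta}. Given $\xi_2,\xi_3,\dots$, the determinant of $\Gamma$ is a polynomial in $\xi_1$. Its coefficient of degree $2\kappa$ is the Gram determinant of the functions $\psi_{c^j}$, $c^j\in\Rc$, and $2H_{c^j}\eta$, $c^j\in\Nc$. These are linearly independent by Lemma~\ref{lem:eta} and Theorem~\ref{thm:rank}. The polynomial is therefore nonzero, and $\det\Gamma\neq0$ almost surely.

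If $\kappa=0$, then $F$ is centered Gaussian with covariance matrix $\Gamma$, so $\Tc_\infty\sim\chi^2_{m-1}$. Together with Corollary~\ref{cor:tree}(i), this also proves Theorem~\ref{thm:dicho}(i). \qed

\subsection{Proof of Proposition~\ref{prop:cons}}

Reflecting the first coordinate of both arguments changes the sign of $s$. Hence $\tau_k=0$, the function $\psi_k$ is odd in $y_1$, and the operator $H_k$ exchanges odd and even functions. Choose a basis made of odd and even functions, and split $\xi$ accordingly into independent parts $\xi^o$ and $\xi^e$. Let $I_1^o$ denote the map $I_1$ built from $\xi^o$. With $w:=\psi_c+2H_\gamma\xi^e$, which is odd, the ratio in \eqref{eq:limit} is
\begin{equation}\label{eq:ratio}
\frac{I_1^o(w)^2}{\|w\|^2+4\|H_\gamma\xi^o\|^2},\qquad (c,\gamma)\in\Rc\times\Nc .
\end{equation}
In the proof of Lemma~\ref{lem:eta}, $\eta$ can be taken even, and it can also be taken odd. The invertibility argument of Section~\ref{app:limit} then shows that $(c,\gamma)\mapsto w$ and $\gamma\mapsto H_\gamma\xi^o$ are almost surely injective.

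Given $\xi^e$, the functions $w$ thus form a space of dimension $m-1$, and $W:=\sup_wI_1^o(w)^2/\|w\|^2$ has law $\chi^2_{m-1}$. This supremum is attained only on the line spanned by a standard Gaussian vector of that space. Almost surely, $\gamma\neq0$ for this vector. So \eqref{eq:ratio} is strictly less than $W$ for every $(c,\gamma)\neq0$. Since \eqref{eq:ratio} attains its supremum, $\Tc_\infty<W$. \qed

\subsection{Proof of Theorem~\ref{thm:batch}}

In this proof, $\psi_k$, $H_k$ and all moments refer to $P^{(n)}$, and $\hat\btau$ is computed on one batch. Take $|c|=1$ and put $\sigma_c^2:=\Eb\psi_c^2$. At the limit law $P$, Lemma~\ref{lem:eta} shows that the kernels $H_1,\dots,H_m$ are linearly independent. The kernels converge uniformly and the laws converge in total variation. So $\|H_c\|$ is bounded away from zero for large $n$, uniformly in $c$.

The first two terms of \eqref{eq:exp1} are orthogonal. Therefore, uniformly in $c$,
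\begin{equation}\label{eq:var}
\Var(c'\hat\btau)=(1+o(1))\Big(\frac{\sigma_c^2}{\ell}+\frac{2\|H_c\|^2}{\ell^2}\Big)\asymp\frac{\sigma_c^2}{\ell}+\frac1{\ell^2}.
\end{equation}
As $\psi_c$ is bounded,
$$\Eb(\Pb_\ell\psi_c)^4\le\frac{3\sigma_c^4}{\ell^2}+O\Big(\frac{\sigma_c^2}{\ell^3}\Big)=O\Big(\Big\{\frac{\sigma_c^2}{\ell}+\frac1{\ell^2}\Big\}^2\Big).$$
The other terms of \eqref{eq:exp1} have fourth moments $O(\ell^{-4})$. The kurtosis of $c'\hat\btau$ is thus bounded, uniformly in $c$ and in large $n$.

Let $\Sigma_n$ be the covariance matrix of $T\hat\btau$. By \eqref{eq:var}, it is invertible and $\|\Sigma_n^{-1/2}\|=O(\ell)$. The $K$ independent copies of $\Sigma_n^{-1/2}T(\hat\btau-\Eb\hat\btau)$ have identity covariance and bounded fourth moments. By Lyapunov's theorem, their normalized sum is asymptotically standard Gaussian. By Chebyshev's inequality, $\Sigma_n^{-1/2}TVT'\Sigma_n^{-1/2}$ tends to the identity in probability. The bias contributes $O(\sqrt K\,\ell\,e^{-\ell/M})=o(1)$, since $\ell/\log n\to\infty$. Consequently,
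\begin{equation}\label{eq:B}
\Bc_n=(1+o_P(1))\,|G_n+\mu_n|^2,\qquad\mu_n:=\sqrt K\,\Sigma_n^{-1/2}\,T\btau(P^{(n)}),
\end{equation}
where $G_n$ converges in law to a standard Gaussian vector of $\Rb^{m-1}$.

In case (i), $\mu_n=0$. In case (ii), $\ell\Sigma_n\to T\Delta T'$ and $K\ell/n\to1$, so $\mu_n\to(T\Delta T')^{-1/2}\mu$. The limit of $\Tc_n$ in case (ii) follows from \eqref{eq:exp1}, Lindeberg's theorem, and the consistency of $\hat\Delta$ given by \eqref{eq:exp2}.

For $p>2$, only the linear independence of the kernels $H_k^{ij}$ needs a new argument. Suppose that $\sum_{i<j}H^{ij}_{\gamma^{ij}}=0$, and fix a pair $(i,j)$. In the proof of Lemma~\ref{lem:eta}, take for $\eta_C$ functions of $(y_i,y_j)$ that are orthogonal to $1$ and to the $\phi_k$ of all pairs, and such that the $(i,j)$ margins $\mu_C^{ij}$ are linearly independent. Apply the vanishing operator to $\eta$. By \eqref{eq:sep}, $\sum_{C'}B_{\gamma^{ij}}(C,C')\mu_{C'}^{ij}=0$ for every $C$. By (I), $\gamma^{ij}=0$. \qed

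\subsection{Proof of Proposition~\ref{prop:power}}

Fix a unit vector $\gamma\in\Nc$. Let $L$ be the orthogonal complement of $1,\psi_1,\dots,\psi_m$ in $L^2(P)$. By Lemma~\ref{lem:eta}, the symmetric bilinear form $\langle\cdot,H_\gamma\cdot\rangle$ does not vanish on $L$. Bounded functions are dense in $L$, so there is a bounded $\eta\in L$ with $\langle\eta,H_\gamma\eta\rangle\neq0$. Since $\langle\eta,\psi_k\rangle=0$,
$$\tau_k(P^{(n)})-\tau_k=\frac{\eps_n\langle\eta,\psi_k\rangle}{1+\eps_n\langle\eta,a_k\rangle}+\frac{\eps_n^2\langle\eta,g_k\eta\rangle}{(1+\eps_n\langle\eta,a_k\rangle)^2}=\eps_n^2\langle\eta,H_k\eta\rangle+O(|\eps_n|^3).$$
As $\gamma$ is a contrast, both $|\gamma'\btau(P^{(n)})|$ and $|T\btau(P^{(n)})|$ are of exact order $\eps_n^2$.

Under $P^{(n)}$ we have $\sigma_\gamma^2=O(\eps_n^2)$, because $\psi_\gamma$ vanishes at $P$. By \eqref{eq:var}, for some constant $M$,
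$$|\mu_n|^2\ge\frac{K\,\{\gamma'\btau(P^{(n)})\}^2}{\Var(\gamma'\hat\btau)}\ge\frac1M\cdot\frac{\eps_n^4}{\eps_n^2/n+K/n^2},$$
where $\hat\btau$ is computed on one batch. With \eqref{eq:B}, this proves (i). Assertion (ii) follows from \eqref{eq:exp1} and Lindeberg's theorem.

For (iii), the density of the law of the sample under $P$, with respect to its law under $P^{(n)}$, has second moment $\{\int(1+\eps_n\eta)^{-1}dP\}^n=(1+O(\eps_n^2))^n=O(1)$. By the Cauchy--Schwarz inequality, an acceptance probability that tends to zero under $P^{(n)}$ also tends to zero under $P$. \qed

\section{Two constructions}\label{app:ex}

\subsection{Proof of Proposition~\ref{prop:univ}}

Let the joints be $u_0,\dots,u_q\in\Rb^r$, numbered so that some linear form $\lambda$ satisfies $\lambda(u_0)<\dots<\lambda(u_q)$. For large $M$, the map $u\mapsto u+M\lambda(u)\1_r$ is invertible and sends every increment $u_i-u_{i-1}$ to a vector with positive entries. After a common rescaling, these entries form a probability table $(\pi_{ih})$, with $1\le i\le q$ and $1\le h\le r$.

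Draw $(i,h)$ from this table. Given $(i,h)$, draw independently $Z$ uniform on $(i-1,i]$, $X_1\sim N(0,1)$ and $X_2\sim N(h,1)$. Then (D) holds. Moreover, $X_1$ is independent of $(X_2,Z)$, so every conditional copula is the independence copula. Take $t_i=i$, and one interval for each bar. The laws $N(0,1)\otimes N(h,1)$ are linearly independent, so the $v_i$ are the images of the $u_i$ under an injective affine map. \qed

\subsection{Proof of Theorem~\ref{thm:dicho}(ii)}

Take $\gamma\neq0$ with $\sum_k\gamma_ka_k=0$. By (I), the kernel $B:=\sum_k\gamma_k\,a_k\otimes a_k$ is not zero. Diagonalize it as a finite sum $B=\sum_j\beta_jf_j\otimes f_j$, with $\beta_j\neq0$ and orthonormal functions $f_j$ of $Z$. Each $f_j$ is a combination of the $a_k$ with coefficients $\beta_j^{-1}\gamma_k\langle a_k,f_j\rangle$, and these coefficients sum to zero.

Let $Y$ be independent of $Z$. Then $\gamma\in\Nc$, and $\phi:=\phi_k$ and $\tau:=\tau_k$ do not depend on $k$. With $s_0(y,y'):=s(y,y')-\phi(y)-\phi(y')-\tau$, we have
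$$H_\gamma(x,x')=B(z,z')\{s_0(y,y')-\phi(y)-\phi(y')\}.$$

Fix $\theta\in(0,1)$. Let $J\in\{-1,1\}$ have mean $\theta$, and let $W_1,W_2$ be standard Gaussian, all three being independent. For $\delta>0$, put
$$Y:=(J+\delta^2W_2)\,(1,1)+\delta W_1\,(1,-1).$$
Its law is a mixture of two non-degenerate Gaussian laws. As $\delta\to0$, two points of the same component become discordant, and two points of different components become concordant. That is, $s(Y,Y')\to-JJ'$ almost surely for an independent copy. It follows that, in $L^2$,
$$\phi(Y)\to-\theta(J-\theta),\qquad s_0(Y,Y')\to-(J-\theta)(J'-\theta).$$
Write $\phi=\sigma e$ with $\sigma>0$ and $\|e\|=1$, and put $\lambda:=-(1-\theta^2)$. Then
$$\sigma^2\to\theta^2(1-\theta^2),\qquad\|s_0-\lambda\,e\otimes e\|\to0 .$$

The functions $e(y)f_j(z)$ and $f_j(z)$ are orthonormal in $L^2(P)$. So the variables $\zeta_j:=I_1(ef_j)$ and $\zeta_j^*:=I_1(f_j)$ are independent standard Gaussian, and
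\begin{align*}
I_2(H_\gamma)&=\sum_j\beta_j\{\lambda(\zeta_j^2-1)-2\sigma\zeta_j\zeta_j^*\}+\rho_1,\\
H_\gamma\xi&=\sum_j\beta_j\{(\lambda\zeta_j-\sigma\zeta_j^*)\,ef_j-\sigma\zeta_jf_j\}+\rho_2,
\end{align*}
where $\Eb\rho_1^2+\Eb\|\rho_2\|^2\to0$ as $\delta\to0$. Each $ef_j$ is of the form $\psi_c$ for a contrast $c$. In \eqref{eq:limit}, we may therefore choose $c$ so that $\psi_c=-2\sum_j\beta_j(\lambda\zeta_j-\sigma\zeta_j^*)\,ef_j$. This gives
$$\Tc_\infty\ge\frac{\big\{\lambda\sum_j\beta_j(\zeta_j^2+1)-\rho_1\big\}^2}{4\,\big\|\sigma\sum_j\beta_j\zeta_jf_j-\rho_2\big\|^2}.$$
As $\delta\to0$, the right-hand side converges in law to
$$\frac{1-\theta^2}{\theta^2}\,\Lambda,\qquad\Lambda:=\frac{\big\{\sum_j\beta_j(\zeta_j^2+1)\big\}^2}{4\sum_j\beta_j^2\zeta_j^2}.$$
The variable $\Lambda$ is almost surely positive, and its law does not depend on $\theta$. Choosing first $\theta$ and then $\delta$ small enough yields $\Pb(\Tc_\infty>t)\ge1-\eps$. Theorem~\ref{thm:limit} completes the proof. \qed

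\medskip

For a node and its two children, $B$ has rank one and $\Lambda=(\zeta_1^2+1)^2/(4\zeta_1^2)\ge1$. With mixture weights $2/3$ and $1/3$, we have $\theta=1/3$, and the limiting lower bound is at least $8$. The $5\%$ critical value of $\chi^2_2$ is $5.99$. For these fixed weights, the asymptotic probability of rejecting the true null hypothesis therefore tends to one as $\delta\to0$.

\end{document}
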